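# A Pointwise Route Below Square-Root Regret: The $K^{2/5}$ Law for Control with Quadratic Action Cost and Random Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

General regret bounds for learning parametric nonlinear systems grow like $\sqrt K$ in the number of episodes. Faster rates typically require a margin, curvature, coverage or persistent excitation. We show that a random initial state can replace these conditions. We consider fully actuated systems with known actuation, quadratic action cost and additive sub-Gaussian noise of known law, possibly zero. The drift and the nonconvex state cost are unknown combinations of finitely many $C^{1,1}$ definable features, such as splines or fixed neural features. If the initial state has a bounded, compactly supported density, an optimistic algorithm has regret $\tilde O(K^{2/5})$, uniformly over sufficiently small time steps. In every dimension $d\ge2$ the exponent $2/5$ is optimal in the worst case, already with one unknown parameter. The upper bound extends to deterministic underactuated systems with definable data and a fixed number of steps. For smooth periodic nonparametric models with full actuation it becomes $K^{2/5+\varepsilon}$. The proof rests on a pointwise estimate that remains valid where the optimal policy is discontinuous.

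## 1 Introduction

Nguyen and Bajaj [1] study reinforcement learning (RL) for scientific computing. In their tasks a state is steered through an unknown energy landscape. The energy is observed only along executed trajectories, and each trajectory begins at a random state that has a density. They use the Hamiltonian structure of the problem to compare learned and optimal trajectories point by point, and deduce regret bounds from that comparison.

Their best bound, $O(K^{5/6})$, holds for a restricted hypothesis space. For parametric models, generic optimistic methods already give $\tilde O(\sqrt K)$ without using mechanics [2, 3]. This leaves a basic question: does the structure of these tasks make learning faster, and by how much? There are two obstacles.

1. **Shocks.** With a nonconvex energy, optimal trajectories can jump as the start varies. A nearly optimal trajectory may then be far from the optimal one, so perturbation arguments around a unique minimizer fail.
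2. **Lack of coverage.** The start may be confined to a small region, and optimal trajectories may reveal little about the rest of the space. The learner has to pay for exploration.

We overcome both by running the optimal dynamics backward. The forward flow tears the state space apart at shocks. The backward flow, however, extends to a Lipschitz map under which balls have connected preimages. Consequently, a surface of bounded complexity separates an $\epsilon$-optimal trajectory from the optimal one only for a set of starts of volume $O(\sqrt\epsilon)$.

We apply this fact to the level sets of the exploration bonus. Uncertainty of size $\epsilon$ then costs $\epsilon^{3/2}$ per episode, where the usual analysis charges $\epsilon$. Larger uncertainty costs $\tilde O(1/\epsilon)$ in total, and the two terms balance at $K^{2/5}$.

**Contributions.** Under the assumptions of Section 2.1:

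1. We prove a pointwise estimate for arbitrary policies that needs neither convexity nor uniqueness of optimal trajectories (Theorem 3.1).
2. For definable features we prove regret $\tilde O(K^{2/5})$ when the start has a bounded density. More generally, the regret is $\tilde O(K^{2/(4+\alpha)})$ when sets of volume $v$ have initial probability $O(v^\alpha)$ (Theorem 3.2 and Corollary 3.3).
3. We extend the bound to periodic Sobolev models, with a loss that vanishes as smoothness grows (Corollary 3.4). We also extend it to deterministic definable underactuated systems with a fixed number of steps (Theorem 3.6).
4. For $d\ge2$ and at least two steps, we prove a matching worst-case lower bound for every $\alpha\in[0,1]$ (Theorem 4.1).

**Organization.** Section 2 gives the model and the algorithm. Section 3 states the upper bounds, which are proved in the Appendix. Section 4 constructs the worst-case task, and Section 5 discusses earlier work.

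## 2 Learning to control from random starts

### 2.1 Problem formulation

An episode has $H$ steps of length $\tau=1/H$. States and actions lie in $\mathbb R^d$, and

$$
s_{t+1}=s_t+\tau\big(f(s_t)+a_t\big)+\xi_t,\qquad 
\text{cost}=\sum_{t=0}^{H-1}\tau\Big(\tfrac12|a_t|^2+F(s_t)\Big)+\Phi(s_H). \tag{1}
$$

The drift $f$ and the potential $F$ are unknown. The learner observes the states and the noisy scores $\tau F(s_t)+\xi^0_t$. With $f=0$ and $\xi_t=0$ we recover the dynamics of the tasks in [1], with the kinetic term charged as a cost.

A function $U$ is *$L$-semiconcave* if $U-\frac L2|\cdot|^2$ is concave. We make three assumptions.

**(A1) Model.** A known $C^1$ feature map $\phi$ takes $\mathbb R^d$ into a separable Hilbert space, with $|\phi|,\ \mathrm{Lip}(\phi),\ \mathrm{Lip}(D\phi)\le\Lambda$. There are unknown $\theta^0,\dots,\theta^d$ in the unit ball with $F=\langle\theta^0,\phi\rangle$ and $f^i=\langle\theta^i,\phi\rangle$. The terminal cost $\Phi$ is known, $\Lambda$-Lipschitz and $\Lambda$-semiconcave. The step satisfies $\tau\,\mathrm{Lip}(f)\le\frac12$.

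**(A2) Noise.** The vectors $(\xi^0_t,\xi_t)$ are i.i.d. over steps and episodes, with a known law. Each coordinate satisfies $\mathbb E e^{\lambda\xi^i_t}\le e^{\lambda^2\tau/2}$ for all $\lambda$. Degenerate and zero noise are allowed.

**(A3) Start.** The initial state is drawn, independently of the episode's noise, from a law $\rho_0$ on $[-1,1]^d$. For some $A\ge1$ and $\alpha\in[0,1]$,

$$\rho_0(S)\le A\,\mathrm{vol}(S)^\alpha\quad\text{for all Borel } S .$$

The case $\alpha=1$ means a bounded density, and $\alpha=0$ imposes no restriction. No lower bound on the density is assumed. The learner need not know $\rho_0$, $A$ or $\alpha$. An adversary may choose a new such law before each episode.

The optimal values are given by $V_H=\Phi$, $U_t(y)=\mathbb E V_{t+1}(y+\xi_t)$ and

$$
\mathcal Q_t(s,a)=\tau\big(\tfrac12|a|^2+F(s)\big)+U_t\big(s+\tau f(s)+\tau a\big),\qquad V_t(s)=\min_a\mathcal Q_t(s,a).
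$$

An optimal policy is a feedback law attaining these minima. The *gap* of a trajectory is

$$G=\sum_{t<H}\big(\mathcal Q_t(s_t,a_t)-V_t(s_t)\big)\ge0 .$$

By telescoping, $\mathbb EG=\mathbb E[\text{cost}-V_0(s_0)]$. We define $\mathrm{Regret}(K)$ as the sum of $\mathbb EG$ over $K$ episodes.

Unless stated otherwise, $C$ denotes constants that depend only on $d$ and $\Lambda$. In particular, they do not depend on $H$ or on the noise law.

### 2.2 The optimistic algorithm

For $\vartheta=(\vartheta^0,\dots,\vartheta^d)$, write $F_\vartheta$ and $f_\vartheta$ for the corresponding potential and drift. Define the information gain

$$
\Gamma=2\log\big((d+1)K\big)+\sup_{z_1,\dots,z_{KH}}\log\det\Big(I+\tau\sum_j\phi(z_j)\otimes\phi(z_j)\Big)\ \ge 1 .
$$

Each step supplies the labels $Y^0=\tau F(s_t)+\xi_t^0$ and $Y^i=(s_{t+1}-s_t-\tau a_t)^i$ for $1\le i\le d$.

**Algorithm 1.** In episode $k=1,\dots,K$:

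1. Form $\Sigma_k=\Gamma I+\tau\sum\phi(s)\otimes\phi(s)$, summing over all steps of earlier episodes.
2. For $0\le i\le d$, let $\hat\theta^i$ be the projection of $\Sigma_k^{-1}\sum Y^i\phi(s)$ onto the unit ball in the norm $\|\cdot\|_{\Sigma_k}$. Set $\mathcal C^i=\{\vartheta:\|\vartheta-\hat\theta^i\|_{\Sigma_k}\le2\sqrt\Gamma\}$.
3. With $\hat V_H=\Phi$ and $\hat U_t(y)=\mathbb E\hat V_{t+1}(y+\xi_t)$, solve
$$
\hat V_t(s)=\min_{a,\ \vartheta^i\in\mathcal C^i}\Big\{\tau\big(\tfrac12|a|^2+F_\vartheta(s)\big)+\hat U_t\big(s+\tau f_\vartheta(s)+\tau a\big)\Big\}. \tag{2}
$$
4. At each step, play a minimizing action.

This is state-wise optimistic planning as in [3]; our contribution is its analysis. The large ridge parameter gives each $\mathcal C^i$ diameter at most $4$ and keeps it in the ball of radius $3$.

### 2.3 Application to feature classes

The analysis needs a bound on the perimeter of level sets of confidence bounds. Tile $\mathbb R^d$ by the closed cubes $Q$ of the grid $n^{-1}\mathbb Z^d$. For $h:\mathbb R^d\to\mathbb R$, put

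$$
\mathrm{var}_n(h)=\sup_{z\in\mathbb Z^d}\ n^{1-d}\sum_{Q\subset z+[0,1]^d}\mathrm{osc}_Q\,h,\qquad \mathrm{osc}_Q\,h=\sup_Qh-\inf_Qh .
$$

For an indicator function this is a discrete local perimeter.

**Definition 2.1.** Let $\mathcal W$ consist of the functions $w(s)=\max_{\vartheta\in\mathcal E}\langle\vartheta,\phi(s)\rangle$, where $\mathcal E$ is an ellipsoid that contains $0$ and lies in the ball of radius $4$. The *level-set complexity* of $\phi$ is

$$M=1+\max_{n\le K}\ \sup_{w\in\mathcal W}\ \mathrm{var}_n\big(\min\{n^2w,1\}\big).$$

We call a map *definable* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [21]. Examples include splines with finitely many pieces, Gaussians, the standard smooth bump functions, and finite networks with sigmoid, softplus or squared-ReLU units.

**Lemma 2.2.** Let $K\ge2$.

(a) If $\phi:\mathbb R^d\to\mathbb R^m$ is definable, then $M\le C_\phi$ and $\Gamma\le C_\phi\log K$.

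(b) Let $\nu>d/2+2$, $\varrho>0$ and $\phi(s)=\varrho\big((1+|j|^2)^{-\nu/2}(\cos j\cdot s,\ \sin j\cdot s)\big)_{j\in\mathbb Z^d}$. With $N=\lceil K^{6/(2\nu-d)}\rceil$, we have $M\le C'N^{2d}$ and $\Gamma\le C'N^d\log K$, where $C'=C'(d,\nu,\varrho)$.

The features in (b) satisfy the bounds in (A1). They represent every $2\pi$-periodic function whose Sobolev $H^\nu$ norm is at most $\varrho$.

## 3 Theoretical analysis

Throughout this section we assume (A1)–(A3), with the changes stated in Theorem 3.6.

### 3.1 Pointwise estimates

Run an arbitrary policy and an optimal policy from the same start with the same noise. Denote their trajectories by $(s_t,a_t)$ and $(s_t^*,a_t^*)$, and let $G$ be the gap of the first.

**Theorem 3.1.** For each $c\ge1$ there is $C=C(d,\Lambda,c)$ such that, for all integers $n\ge1$, all $t\le H$ and all Borel $h:\mathbb R^d\to[0,1]$,

$$
\mathbb E\Big[\,|h(s_t)-h(s^*_t)|\ \mathbf 1\{G\le c/n^2\}\ \Big|\ \xi_0,\dots,\xi_{H-1}\Big]\le CA\Big(\frac{\mathrm{var}_n(h)}{n}\Big)^{\alpha}. \tag{3}
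$$

The function $h$ may depend on the noise. Moreover,

$$
\mathbb E\Big[\sum_{t<H}\tau|a_t-a_t^*|\ \mathbf 1\{G\le c/n^2\}\Big]\le CA\,n^{-\alpha}. \tag{4}
$$

For $\alpha=1$, a gap of size $\epsilon$ thus produces an average discrepancy of order $\sqrt\epsilon$, even for discontinuous $h$. This is the order one would expect in a strongly convex problem.

The proof, in Appendix B.2, constructs a Lipschitz backward map $R$ with $R(s_t^*)=s_0$ and $|R(s_t)-s_0|\le C\sqrt G$. Preimages of balls under $R$ are connected. Hence a surface can separate $s_t$ from $s_t^*$ only if its image passes near $s_0$.

### 3.2 Regret bound analysis

**Theorem 3.2.** Algorithm 1 satisfies

$$
\mathrm{Regret}(K)\le C\,(AM^\alpha K)^{\frac2{4+\alpha}}\ \Gamma^{\frac{4+2\alpha}{4+\alpha}}+C\,\Gamma^2 .
$$

For $\alpha=1$, the bound is $C(AMK)^{2/5}\Gamma^{6/5}+C\Gamma^2$.

The usual analysis bounds the loss by the optimism accumulated along the played trajectory. Our proof, in Appendix B.3, also keeps the optimism along the optimal trajectory, which enters with the opposite sign. Theorem 3.1 shows that the two nearly cancel after truncation.

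Substituting Lemma 2.2 gives the next two results, for $K\ge2$.

**Corollary 3.3.** For a finite-dimensional definable feature map, $\mathrm{Regret}(K)=\tilde O(K^{2/(4+\alpha)})$. If the initial density is at most $A$, then

$$\mathrm{Regret}(K)\le C_{\phi,\Lambda}\,(AK)^{2/5}\log^{6/5}K .$$

**Corollary 3.4.** Let $\alpha=1$. Suppose $F$ and the $f^i$ are $2\pi$-periodic and lie in a known ball of $H^\nu$, with $\nu>d/2+2$. With the features of Lemma 2.2(b),

$$\mathrm{Regret}(K)=O\big(K^{\frac25+\frac{12d}{2\nu-d}}\log^2K\big).$$

In [1], pointwise convergence is used to prove a regret bound. Here the implication also runs in reverse.

**Corollary 3.5.** In the setting of Corollary 3.3 with $\alpha=1$, the trajectory $s^k$ of episode $k$ and its optimal counterpart $s^{k,*}$ satisfy

$$\frac1K\sum_{k\le K}\mathbb E\max_t|s^k_t-s^{k,*}_t|=\tilde O(K^{-1/5}).$$

*Proof.* Grönwall's inequality gives $\max_t|s_t-s_t^*|\le C\sum_t\tau|a_t-a_t^*|$, and the actions are bounded by Lemma B.1. By (4) and Markov's inequality, the expectation in one episode is at most $CA/n+Cn^2\,\mathbb EG$. Average over episodes and take $n=\lceil K^{1/5}\rceil$. ∎

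The exponent is not special to full actuation.

**Theorem 3.6.** Replace the dynamics in (1) by $s_{t+1}=s_t+\tau(f(s_t)+Ba_t)$, where $B$ is a known $d\times d'$ matrix with orthonormal columns and $a_t\in\mathbb R^{d'}$. There is no state noise, while the scores remain noisy. Suppose $\phi$ is finite-dimensional and both $\phi$ and $\Phi$ are definable. Then a variant of Algorithm 1 satisfies, for $K\ge2$,

$$\mathrm{Regret}(K)\le C'(AK)^{2/(4+\alpha)}\log^2K,$$

where $C'$ depends on $H,\phi,\Phi,B$ but not on the unknown parameters.

The proof is in Appendix B.4.

## 4 A worst-case task

**Theorem 4.1.** Let $d\ge2$ and $\alpha\in[0,1]$. Take $f=0$, $\xi_t=0$ and $\xi_t^0\sim N(0,\tau)$. There are absolute constants $\Lambda,c_0>0$, a scalar $C^\infty$ definable feature $\phi$, and a law $\rho_0$ satisfying (A3) with $A=50^d$, for which the following holds.

For all $H\ge2$ and $K\ge1$, there is a $C^\infty$ definable terminal cost satisfying (A1) such that every algorithm has

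$$\mathrm{Regret}(K)\ge c_0K^{2/(4+\alpha)}$$

for some $\theta^0\in[0,1]$. For $\alpha=1$, the law $\rho_0$ is uniform on a cube. The bound also holds for the $2\pi$-periodization of $\phi$.

Here is the mechanism for $\alpha=1$. A fraction $\delta$ of the starts travels in a sheet of thickness $\delta$, while all others turn away. A slope $\delta$ across the sheet changes the scores there by $\delta^2$. It therefore stays hidden while $K\delta\cdot\delta^4\lesssim1$. Missing it costs $K\delta\cdot\delta^2$, which equals $K^{2/5}$ at $\delta=K^{-1/5}$.

*Proof.* **The task.** Let $u,v$ be the first two coordinates of $s$, and set $\delta=K^{-1/(4+\alpha)}/200$. Choose smooth definable cutoffs with values in $[0,1]$ as follows.

| Cutoff | Equals $1$ on | Vanishes outside |
|---|---|---|
| $\chi_1$ | $[-0.1,0.1]$ | $[-0.15,0.15]$ |
| $\chi_2$ | $[0.4,1.1]$ | $[0.3,1.2]$ |
| $\chi_3$ | $[0.4,0.6]$ | $[0.25,0.75]$ |

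Define

$$
\phi(s)=u\,\chi_1(u)\chi_2(v),\qquad 
\Phi(s)=\big(1-\chi_3(|u|)\big)\min\{0,\tfrac12+\delta-|u|\}-v .
$$

Their first two derivatives are bounded by absolute constants.

For $\alpha>0$, let $\rho_0$ have density proportional to $|u|^{\alpha-1}$ on $[-0.01,0.01]^d$. For $\alpha=0$, let it be the point mass at $0$. Then $\rho_0(|u|\le r)=(100r)^\alpha$ for $0<r\le0.01$. Central slabs maximize mass for a given volume, so (A3) holds with $A=50^d$.

We compare $F=0$ with $F=\delta\phi$. Write $G_0$ and $G_\delta$ for the excess cost of an action sequence in these two models, and put $\|a\|^2=\sum_t\tau|a_t|^2$.

**The gap when $F=0$.** For $j\in\{-1,0,1\}$, let $\bar a_j$ be the constant action $(j,1,0,\dots,0)$. We have $\Phi(s)\ge\min_j\{|j|(\frac12+\delta)-ju-v\}$. Completing the square shows that the cost is at least

$$\min_j\big\{\tfrac12\|a-\bar a_j\|^2+|j|\delta-ju_0\big\}-\tfrac12-v_0 .$$

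The best of the three constant actions attains the minimum of this bound. Hence $V_0(s_0)=-\frac12-v_0-(|u_0|-\delta)_+$. So for every action sequence there is $j$ with

$$
G_0\ge\tfrac12\|a-\bar a_j\|^2+o_j,\qquad o_j=|j|\delta-ju_0+(|u_0|-\delta)_+\ge0. \tag{5}
$$

We also have $|s_t-s_0-t\tau\bar a_j|\le\|a-\bar a_j\|$ for all $t$.

**Information is expensive.** Let $I=\sum_{t<H}\tau\phi(s_t)^2\le1$. We claim that

$$I\le800\,G_0+8\delta^2\,\mathbf 1\{|u_0|\le2\delta\}. \tag{6}$$

Suppose $j=\pm1$ in (5). If $\|a-\bar a_j\|\le0.05$, then $v_t-|u_t|\le0.12$ for all $t$. On the support of $\phi$ we have $v-|u|\ge0.15$, so $I=0$. Otherwise $800G_0\ge1\ge I$.

Suppose $j=0$. Since $|\phi|\le|u|$, we have $I\le2u_0^2+2\|a-\bar a_0\|^2$. If $|u_0|>2\delta$, then $2u_0^2\le4o_0$, and otherwise $2u_0^2\le8\delta^2$. This proves (6).

The periodized feature also satisfies $|\phi|\le\min\{|u|,1\}$. Paths with $\|a-\bar a_j\|\le0.05$ do not reach its other copies, so the whole proof applies to it as well.

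**No action suits both models.** Suppose $|u_0|\le\delta/2$ and $G_0<\delta^2/288$. Since $o_{\pm1}\ge\delta/2$, inequality (5) forces $j=0$ and $\|a-\bar a_0\|<\eta:=\delta/12$.

Subtract $\eta$ from the first coordinate of every action. Both the original and the new path stay in $|u|\le0.1$, so their terminal costs agree. At least $H/3$ indices $t<H$ have $t\tau\ge\frac12$, and at these $\chi_2(v_t)=1$. In the model $F=\delta\phi$, the change therefore lowers the cost by

$$
\eta\sum_t\tau a_t^1-\frac{\eta^2}2+\delta\eta\sum_t\tau\,(t\tau)\chi_2(v_t)\ \ge\ -\eta^2-\frac{\eta^2}2+\frac{\delta\eta}6=\frac{\delta^2}{288}.
$$

Thus $G_\delta\ge\delta^2/288$.

**Testing.** Let $\mathrm{Reg}_0$ and $\mathrm{Reg}_\delta$ be the regrets of an algorithm in the two models. If $\mathrm{Reg}_0\ge\delta^{-2}/400$, we are done. Otherwise, the chain rule and (6) bound the relative entropy between the two laws of the data by

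$$
\frac{\delta^2}2\sum_k\mathbb E_0I_k\le400\,\delta^2\,\mathrm{Reg}_0+4\delta^4K(200\delta)^\alpha\le2 .
$$

The start of episode $k$ is independent of earlier data. Given this start, the relative entropy up to the end of episode $k$ is thus at most $2+\delta^2/2\le3$.

Apply the Bretagnolle–Huber inequality $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ [24, Theorem 14.2] to the event $E=\{G_0\ge\delta^2/288\}$ in episode $k$. Integrate over starts with $|u_0|\le\delta/2$ and sum over $k$. This gives

$$\mathrm{Reg}_0+\mathrm{Reg}_\delta\ge\frac{K(50\delta)^\alpha\delta^2}{576e^3}\ge2c_0K^{2/(4+\alpha)}.\qquad∎$$

## 5 Related works

**Regret bounds.** Optimistic model-based RL has square-root regret, up to information-gain factors, for linear and kernel models [2–4]. Nonparametric smooth MDPs are treated in [5, 6]. These works let the unknown functions depend on the action, so their models are wider than ours in that respect. The distinction already matters for linear-quadratic control. There square-root regret is unavoidable in general [7], while a known input matrix permits logarithmic regret [8].

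The bounds of [1] concern learning a Hamiltonian flow from exact scores and sampled state–adjoint pairs, so their feedback model differs from ours. We take from [1] the problem class, the density assumption on the start, and the plan of linking pointwise estimates with regret.

**Fast rates.** For nonlinear systems, logarithmic regret is known under persistent excitation [9], under stability and curvature conditions [10], and under local strong concavity with a uniform margin [11]. Wang, Blanchet and Glynn [12] obtain sharp policy-learning rates from assumed growth, margin-mass and concentrability conditions. Our setting imposes none of these, and Theorem 4.1 shows that logarithmic regret is then impossible in general.

Smoothed contexts help greedy linear bandit algorithms [13], and random linear tilts stabilize nonconvex minimizers [14]. The random start plays a related role here. To our knowledge, the exponent $2/5$ for this problem and Theorem 3.1 are new.

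**Techniques.** Truncating optimistic surpluses is related to the clipping argument of Simchowitz and Jamieson [15] for tabular MDPs with gaps. Our backward map uses the Lasry–Lions regularization [16]. It is a discrete version of generalized characteristics [17], and similar maps have been used to study the topology of singular sets [18]. The proof of Lemma B.2(iii) follows an argument of the type used in [19]. Lemma B.3 is a form of Vitushkin's counting argument [20].

## 6 Conclusion

For the systems studied here, a start with bounded density lowers the worst-case regret exponent from $1/2$ to exactly $2/5$. One optimistic algorithm attains this rate, and every intermediate rate $2/(4+\alpha)$, without knowing the initial law. The gain comes from a pointwise comparison of trajectories that survives shocks. Underactuated systems with state noise remain open, as does the optimal dependence on the number of features.

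## Appendix A. Basic tools

**Self-normalized concentration [22].** Let $x_j$ be predictable vectors and let $\eta_j$ be conditionally $1$-sub-Gaussian. Put $S_n=\lambda I+\sum_{j\le n}x_j\otimes x_j$ with $\lambda>0$. With probability at least $1-\delta$, for all $n$,

$$\Big\|\sum_{j\le n}\eta_jx_j\Big\|^2_{S_n^{-1}}\le2\log(1/\delta)+\log\det(S_n/\lambda).$$

**Lemma A.1.** With probability at least $1-1/K$, we have $\theta^i\in\mathcal C^i$ for all $i$ in every episode. Moreover, the widths $b_k(s)=4\sqrt\Gamma\,\|\phi(s)\|_{\Sigma_k^{-1}}$ always satisfy

$$\sum_{k\le K}\sum_{t<H}\tau\, b_k(s_t^k)^2\le C\Gamma^2.$$

*Proof.* The ridge estimate differs from $\theta^i$ by $\Sigma_k^{-1}(\sum\xi^i\phi-\Gamma\theta^i)$. Apply the concentration bound with $x=\sqrt\tau\phi$, $\eta=\xi^i/\sqrt\tau$, $\lambda=\Gamma$ and $\delta=1/((d+1)K)$. It bounds the $\Sigma_k$-norm of this difference by $2\sqrt\Gamma$. Projection onto a convex set containing $\theta^i$ does not increase the error.

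For the second claim, $z_k=\sum_t\tau\|\phi(s_t^k)\|^2_{\Sigma_k^{-1}}$ is at most $\Lambda^2$. Hence

$$z_k\le C\log(1+z_k)\le C\big(\log\det(\Sigma_{k+1}/\Gamma)-\log\det(\Sigma_k/\Gamma)\big).$$

Summing gives $\sum_kz_k\le C\Gamma$. ∎

**Definable sets [21].** We use the following standard facts.

- The members of a definable family have uniformly boundedly many connected components.
- Definable families of nonempty sets admit definable selections.
- The boundary of a definable subset of $\mathbb R^j$ has dimension less than $j$.
- Definable maps do not increase dimension. The dimension of a definable set is at most that of its projection plus the largest dimension of a fiber.

## Appendix B. Proofs of the results in Sections 2 and 3

### B.1 Supporting lemmas

**Lemma B.1.** There is $L=L(d,\Lambda)\ge1$ with the following property. For any nonempty closed convex sets $\mathcal C^i$ in the ball of radius $3$, the functions $\hat V_t$ and $\hat U_t$ of (2) are $L$-Lipschitz and $L$-semiconcave. If $(a,\vartheta)$ attains the minimum and $\hat y=s+\tau f_\vartheta(s)+\tau a$, then $|a|\le L$ and

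$$\hat U_t(\hat y+z)\le\hat U_t(\hat y)-a\cdot z+\tfrac L2|z|^2\quad\text{for all }z. \tag{7}$$

Taking singletons gives the same conclusions for $V_t$, $U_t$ and optimal actions.

*Proof.* The functions $F_\vartheta$, $f_\vartheta$ and their derivatives are $\Lambda'$-Lipschitz, where $\Lambda'=3\sqrt d\,\Lambda$. Translations, averages and infima preserve Lipschitz and semiconcavity constants. Fixing $(a,\vartheta)$ in (2), we see that these constants for $\hat V_t$ satisfy

$$
l_t\le\tau\Lambda'+(1+\tau\Lambda')l_{t+1},\qquad 
\kappa_t\le\tau\Lambda'(1+l_{t+1})+(1+\tau\Lambda')^2\kappa_{t+1}.
$$

Since $l_H,\kappa_H\le\Lambda$ and $H\tau=1$, they are bounded by some $L(d,\Lambda)$.

Semiconcavity gives a vector $q$ with $|q|\le L$ and $\hat U_t(\hat y+z)\le\hat U_t(\hat y)+q\cdot z+\frac L2|z|^2$. Minimality in $a$ forces $a+q=0$. ∎

**Lemma B.2.** Let $U$ be $L$-Lipschitz and $L$-semiconcave, and let $0<\tau\le1$. There is a continuous vector field $p$ with $|p|\le L$ such that:

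(i) The map $P=\mathrm{Id}+\tau p$ is $(1+\tau L)$-Lipschitz. Preimages under $P$ of compact connected sets are compact and connected.

(ii) For all $z$ and $a$,

$$\tau|a+p(z+\tau a)|^2\le2(1+L)\,g(z,a),$$

where $g(z,a)$ is the excess of $\frac\tau2|a|^2+U(z+\tau a)$ over its minimum in $a$.

(iii) For all $n$, $i$ and $\zeta\in\mathbb R^d$, we have $\mathrm{var}_n\big(p^i(\cdot-\zeta)\big)\le C_dL$.

*Proof.* Let $\psi(y)=\frac12|y|^2+\tau U(y)$. Its convex envelope is $\bar\psi=\frac12|\cdot|^2+\tau\tilde U$, where

$$
\tilde U(y)=\inf\sum_j\lambda_j\Big(\frac{|z_j|^2}{2\tau}+U(y+z_j)\Big).
$$

The infimum runs over finite convex combinations with $\sum_j\lambda_jz_j=0$. This formula shows that $\tilde U$ is finite, $L$-Lipschitz and $L$-semiconcave. Thus $\bar\psi$ is convex and $(1+\tau L)$-semiconcave, so it has a $(1+\tau L)$-Lipschitz gradient. Set $p=\nabla\tilde U$, so that $P=\nabla\bar\psi$.

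(i) Preimages of compact sets are compact because $P-\mathrm{Id}$ is bounded. Each fiber $P^{-1}(z)=\arg\min_y(\bar\psi(y)-z\cdot y)$ is nonempty and convex. Suppose that $P^{-1}(S)$ splits into two disjoint nonempty compact sets. Each fiber lies in one of them, so their images split $S$ in the same way. This is impossible if $S$ is connected.

(ii) Put $y=z+\tau a$. A function and its convex envelope have the same minimum, also after subtracting a linear function. Therefore

$$
\tau g(z,a)\ge\bar\psi(y)-z\cdot y-\min_{y'}\big(\bar\psi(y')-z\cdot y'\big)\ge\frac{|P(y)-z|^2}{2(1+\tau L)} .
$$

The last inequality follows by taking one gradient step from $y$. Finally, $P(y)-z=\tau(a+p(y))$.

(iii) Fix a unit lattice cube with center $y_0$. The function $\omega(y)=\frac L2|y-y_0|^2-\tilde U(y-\zeta)$ is convex and $C^{1,1}$. For a grid cube $Q$ of side $r=1/n$, let $\mathbb B_Q$ be the concentric ball of radius $\sqrt d\,r$. The interior gradient estimate for convex functions [23, §6.3] gives, for every affine $l$,

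$$\sup_Q|\nabla(\omega-l)|\le C_dr^{-1-d}\int_{\mathbb B_Q}|\omega-l| .$$

By two applications of Poincaré's inequality, some $l$ makes the integral at most $C_dr^2\int_{\mathbb B_Q}|D^2\omega|$. Convexity gives $|D^2\omega|\le\operatorname{tr}D^2\omega$. The balls have bounded overlap, so

$$
\sum_Q\mathrm{osc}_Q\,\partial_i\omega\le C_dn^{d-1}\int_{|y-y_0|\le2\sqrt d}\operatorname{tr}D^2\omega\le C_dLn^{d-1},
$$

where the last step is the divergence theorem. The quadratic part of $\omega$ contributes a further $Ln^{d-1}$. ∎

Call a set *mixed* for $E$ if it meets both $E$ and its complement.

**Lemma B.3.** Let $D$ be a unit lattice cube. Suppose that, for every axis-parallel affine subspace $\Pi$, each of $\Pi\cap D\cap E$ and $(\Pi\cap D)\setminus E$ has at most $M_0$ components. Then at most $C_dM_0n^{d-1}$ grid cubes in $D$ are mixed.

*Proof.* In each mixed cube choose a mixed face of minimal dimension $j\ge1$.

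If $j=1$, the face is an edge. Within $D$, each grid line splits into at most $2M_0$ unmixed intervals, so it carries at most $4M_0$ mixed edges.

If $j\ge2$, the facets of the face are unmixed and their union is connected. They therefore all lie on one side of $E$. The relative interior of the face then contains a whole component of the other side in $\Pi\cap D$, where $\Pi$ is the plane of the face. So each grid $j$-plane carries at most $2M_0$ such faces.

There are at most $2^d(n+1)^{d-1}$ grid planes of positive dimension, and each face belongs to at most $2^d$ cubes. ∎

For $h$ with values in $[0,1]$, we will use the identity

$$\mathrm{osc}_Q\,h=\int_0^1\mathbf 1\big\{Q\text{ is mixed for }\{h>\lambda\}\big\}\,d\lambda. \tag{8}$$

**Proof of Lemma 2.2.** (a) Each $w\in\mathcal W$ has the form $\langle\vartheta,\phi\rangle+|S\phi|$ for a vector $\vartheta$ and a matrix $S$. The sets $\{w>\lambda\}$, their complements, and their intersections with the sets $\Pi\cap D$ form a definable family. Lemma B.3 and (8) bound $M$. Also, $\Gamma\le m\log(1+\Lambda^2K)+2\log((d+1)K)$.

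(b) The coordinates with $|j|>N$ have total norm at most $C'N^{d/2-\nu}\le C'K^{-3}$. Deleting them changes $w$ by at most $C'K^{-3}$. It therefore changes $\mathrm{var}_n(\min\{n^2w,1\})$ by at most $C'n^3K^{-3}\le C'$.

Embed $D$ in $\mathbb R^{2d}$ by the coordinates $(\cos s_i,\sin s_i)$. For the truncated $w$, the sets in Lemma B.3 are described by sign conditions on $O_d(1)$ polynomials of degree $O_d(N)$. By the Oleinik–Petrovsky–Thom–Milnor bound (see [20]), such sets have $O_d(N^{2d})$ components. This bounds $M$.

By Fischer's determinant inequality, the log-determinant in $\Gamma$ is at most that of the retained block plus the trace of the deleted Gram block. This is at most $C'N^d\log K+C'K^{-5}$. ∎

### B.2 Proof of Theorem 3.1

Fix the noise. Let $p_t$ and $P_t$ be given by Lemma B.2 for $U_t$. The map $T=\mathrm{Id}+\tau f$ is a homeomorphism. Its inverse has Lipschitz constant at most $1+2\tau\,\mathrm{Lip}(f)\le2$.

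Put $y_j=s_{j+1}-\xi_j=T(s_j)+\tau a_j$, and define $y_j^*$ likewise. Lemma B.2(ii) and Cauchy–Schwarz give

$$
\sum_j\tau|a_j+p_j(y_j)|\le C\sqrt G,\qquad a_j^*=-p_j(y_j^*). \tag{9}
$$

Define

$$R_j(s)=T^{-1}\big(P_j(s-\xi_j)\big),\qquad R=R_0\circ\dots\circ R_{t-1}.$$

These maps do not depend on the start. Each $R_j$ is $(1+C\tau)$-Lipschitz, so all partial compositions are $C$-Lipschitz. We also have $|R_j(s_{j+1})-s_j|\le2\tau|a_j+p_j(y_j)|$. Telescoping and using (9) yields

$$|R(s_t)-s_0|\le C\sqrt G,\qquad R(s_t^*)=s_0 .$$

Suppose $G\le c/n^2$. Let $Z$ be the preimage under $R$ of the closed ball of radius $C/n$ about $s_0$. It contains $s_t$ and $s_t^*$, and it is connected by Lemma B.2(i). Since $|R_j(s)-(s-\xi_j)|\le C\tau$, it lies in a ball $\mathbb B$ of radius $C$ about $\sum_{j<t}\xi_j$.

For $\lambda\in[0,1]$, let $N_\lambda$ count the grid cubes that meet $\mathbb B$ and are mixed for $\{h>\lambda\}$. By (8),

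$$\int_0^1N_\lambda\,d\lambda\le Cn^{d-1}\mathrm{var}_n(h).$$

Suppose exactly one of $h(s_t)$ and $h(s_t^*)$ exceeds $\lambda$. Then $Z$ meets a mixed cube. Otherwise $Z$ would be covered by cubes on which $h>\lambda$ and cubes on which $h\le\lambda$. These form two disjoint closed sets that both meet $Z$, contradicting connectedness.

It follows that $s_0$ lies within $C/n$ of the image under $R$ of the center of one of these $N_\lambda$ cubes. This confines $s_0$ to a set of volume at most $CN_\lambda n^{-d}$ that does not depend on the start. Integrating over $\lambda$ and using (A3) and Jensen's inequality, the left side of (3) is at most

$$
\int_0^1A\big(CN_\lambda n^{-d}\big)^\alpha d\lambda\le CA\big(\mathrm{var}_n(h)/n\big)^\alpha .
$$

For (4), write

$$|a_t-a_t^*|\le|a_t+p_t(y_t)|+|p_t(y_t)-p_t(y_t^*)| .$$

By (9), the first terms contribute at most $C/n$. For the second terms, apply (3) at time $t+1$ to $h=\big(L+p_t^i(\cdot-\xi_t)\big)/(2L)$ and use Lemma B.2(iii). ∎

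### B.3 Proof of Theorem 3.2

By Lemma B.1, played and optimal actions are bounded by $L$. Under common noise the two trajectories therefore stay within distance $C$. So every episode has expected gap at most $C$.

Fix an episode and condition on a past for which $\theta^i\in\mathcal C^i$ for all $i$. Let $\ell=\mathbb EG$ and $b=b_k$. Fix $n\le K$ and put $\epsilon=n^{-2}$. Define

$$
w^0(s)=\max_{\vartheta\in\mathcal C^0}\langle\theta^0-\vartheta,\phi(s)\rangle,\qquad 
w^{i,\pm}(s)=\max_{\vartheta\in\mathcal C^i}\pm\langle\vartheta-\theta^i,\phi(s)\rangle\quad(i\ge1).
$$

These $2d+1$ functions belong to $\mathcal W$ and lie between $0$ and $b$. Put

$$
W(s,a)=w^0(s)+\sum_{i=1}^d\Big(w^{i,+}(s)(a^i)_++w^{i,-}(s)(-a^i)_+\Big).
$$

Let $W_\epsilon$ be the same expression with each $w$ replaced by $\min\{w,\epsilon\}$.

**Step 1: the played trajectory.** Let $(a,\vartheta)$ attain the minimum in (2) at $s$, and put $e=f_\vartheta(s)-f(s)$. Before noise, the true next state is $\hat y-\tau e$. We have $|e|^2\le d\,b(s)^2$ and $F(s)-F_\vartheta(s)+a\cdot e\le W(s,a)$. Thus (7) gives

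$$
\tau\big(\tfrac12|a|^2+F(s)\big)+\hat U_t(\hat y-\tau e)\le\hat V_t(s)+\tau W(s,a)+C\tau b(s)^2 .
$$

Since $w-\min\{w,\epsilon\}\le w^2/\epsilon$ and $|a|\le L$, we have $W\le W_\epsilon+Cb^2/\epsilon$. Telescoping along the played trajectory gives

$$
\mathbb E[\text{cost}]\le\mathbb E\hat V_0(s_0)+\mathbb E\sum_t\tau\Big(W_\epsilon(s_t,a_t)+\frac C\epsilon b(s_t)^2\Big). \tag{10}
$$

**Step 2: the optimal trajectory.** Let $a^*$ be the optimal action at $s$. Set $e^i=\min\{w^{i,+}(s),\epsilon\}$ if $a^{*i}\ge0$, and $e^i=-\min\{w^{i,-}(s),\epsilon\}$ otherwise.

Each $\mathcal C^i$ is convex and contains $\theta^i$. So some admissible $\vartheta$ satisfies $f_\vartheta(s)=f(s)+e$ and $F_\vartheta(s)=F(s)-\min\{w^0(s),\epsilon\}$. Use this $\vartheta$ and the action $a^*-e$ in (2). The planned next state is then the true optimal one, and

$$
\hat V_t(s)\le\tau\big(\tfrac12|a^*|^2+F(s)-W_\epsilon(s,a^*)+d\epsilon^2\big)+\hat U_t\big(s+\tau f(s)+\tau a^*\big).
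$$

Telescoping along the optimal trajectory gives

$$
\mathbb E\hat V_0(s_0)\le\mathbb EV_0(s_0)-\mathbb E\sum_t\tau W_\epsilon(s_t^*,a_t^*)+d\epsilon^2. \tag{11}
$$

**Step 3: cancellation.** Let $X=\sum_t\tau\big(W_\epsilon(s_t,a_t)-W_\epsilon(s_t^*,a_t^*)\big)$. Combining (10) and (11),

$$\ell\le\mathbb EX+d\epsilon^2+\frac C\epsilon\,\mathbb E\sum_t\tau b(s_t)^2 .$$

With $c=2(1+dL)$, we have $X\le c\epsilon/2$. Markov's inequality gives

$$\mathbb E\big[X\mathbf 1\{G>c\epsilon\}\big]\le\frac{c\epsilon}2\cdot\frac{\ell}{c\epsilon}=\frac\ell2 .$$

For each of the $2d+1$ functions $w$, let $h_w=\min\{n^2w,1\}$. Then

$$
X\le\epsilon\sum_t\tau\Big(L\sum_w|h_w(s_t)-h_w(s_t^*)|+\sqrt d\,|a_t-a_t^*|\Big).
$$

Since $\mathrm{var}_n(h_w)\le M$, Theorem 3.1 bounds $\mathbb E[X\mathbf 1\{G\le c\epsilon\}]$ by $CA\epsilon(M/n)^\alpha$. Moving $\ell/2$ to the left, we obtain

$$
\ell\le CAM^\alpha n^{-2-\alpha}+Cn^2\,\mathbb E\sum_t\tau b(s_t)^2. \tag{12}
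$$

**Step 4: summation.** By Lemma A.1, episodes with invalid confidence sets contribute at most $C$ in total. Summing (12) and using Lemma A.1 again,

$$\mathrm{Regret}(K)\le CAM^\alpha Kn^{-2-\alpha}+Cn^2\Gamma^2 .$$

This also holds for $n>K$, because the regret is at most $CK$. Take $n=\lceil(AM^\alpha K/\Gamma^2)^{1/(4+\alpha)}\rceil$. ∎

### B.4 Proof of Theorem 3.6

Here constants may depend on $H,\phi,\Phi,B$. In (2), replace $\tau a$ by $\tau Ba$ in the argument of $\hat U_t$. For $i\ge1$, let $\mathcal C^i$ consist of the vectors in the unit ball that reproduce all past transitions exactly. The proof of Lemma B.1 still gives the Lipschitz and semiconcavity bounds, and $|a|\le L$.

**Reduction.** Let $m$ be the number of features. In all but at most $m$ episodes, every visited feature vector lies in the span of those from earlier episodes. In those episodes, $e=0$ throughout Step 1 of B.3. In the others, the Lipschitz bound on $\hat U_t$ limits the effect of $e$ to a constant.

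Take $e=0$ in Step 2 as well. Then (10) and (11) hold with $W=w^0$, up to an error totaling $Cm$ over all episodes. Steps 3 and 4 now need only (3) for $h_{w^0}$, with a constant in place of $\mathrm{var}_n$. By integration over levels and (A3), this follows from the next claim with $r=\sqrt c/n$.

Choose optimal successor maps $S_j$ definably in the state and the parameters, and let $s^*$ follow them.

**Claim.** Let $E=\{w>\lambda\}$ with $w\in\mathcal W$, and fix $t$. Consider the starts in $[-1,1]^d$ from which some path with $G\le r^2$ has exactly one of $s_t,s_t^*$ in $E$. These starts have volume at most $Cr$.

We may assume that $r$ is small.

**Such a path passes near a thin set.** Put $E_t=E$ and $E_j=S_j^{-1}(E_{j+1})$. The sequence $\mathbf 1_{E_j}(s_j)$ starts at $\mathbf 1_E(s_t^*)$ and ends at $\mathbf 1_E(s_t)$. Hence, for some $j<t$, exactly one of $S_j(s_j)$ and $s_{j+1}$ belongs to $E_{j+1}$. Both points lie in the plane $\Pi=T(s_j)+\mathrm{range}\,B$, where $T=\mathrm{Id}+\tau f$.

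Apply Lemma B.2 to the restriction of $V_{j+1}$ to each plane parallel to $\mathrm{range}\,B$. This defines a map $P_j$ of $\mathbb R^d$. It is definable, because Carathéodory's theorem bounds the number of points needed in a convex envelope.

By Lemma B.2(ii), $P_j$ sends both points to within $Cr$ of $T(s_j)$. By the connectedness in part (i), it also sends some relative boundary point of $E_{j+1}\cap\Pi$ to within $Cr$ of $T(s_j)$.

Let $D_j$ be the union of these relative boundaries over all parallel planes, and put $Z_j=T^{-1}(P_j(D_j))$. Then $\mathrm{dist}(s_j,Z_j)\le Cr$. The sets $Z_j$ range over a definable family and have dimension less than $d$. Every cube meeting $Z_j$ is therefore mixed for it. By Lemma B.3, the $Cr$-neighborhood of $Z_j$ has volume $O(r)$ inside any fixed ball.

**Few starts can reach a thin set cheaply.** Add the penalty $\min\{\mathrm{dist}(\cdot,Z_j)^2,1\}$ to the cost at time $j$. It is $2$-Lipschitz and $2$-semiconcave, so the regularity bounds of Lemma B.1 persist.

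Let $s'$ be an optimal path for the penalized problem from the same start. Comparison with the given path shows that the penalty of $s'$ is at most $Cr^2$. Thus $s_j'$ lies within $Cr$ of $Z_j$. It also lies in a fixed ball, since its actions are bounded.

Apply Lemma B.2 plane by plane to the penalized value functions. By part (ii), this gives definable maps $P_i'$ with $s_i'=T^{-1}(P_i'(s'_{i+1}))$ for $i<j$. Each $P_i'$ preserves the planes and is uniformly Lipschitz on them. By Fubini's theorem it increases the volume of definable sets by a bounded factor, and so does $T^{-1}$.

The start therefore lies in a fixed set of volume at most $Cr$. A union over $j$ proves the claim and the theorem. ∎

## Appendix C. Limitations

The results are statistical. Algorithm 1 assumes exact solution of the nonconvex planning problem (2), and we report no experiments. Our constants grow at least exponentially with $d$ and $\Lambda$. The actuation, action cost, terminal cost and noise law are known, and actions are unconstrained. Theorem 3.6 is not uniform in $H$.

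The lower bound is a worst-case statement: its terminal cost depends on $K$, and particular instances may admit faster rates. We do not claim that the exponent in Corollary 3.4 is sharp at finite smoothness.
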